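# Regression with Many Explanatory Variables below Detection Limits: Auxiliary Models for the Margins versus the Dependence

Claude

*Autonomous unpublished manuscript*

## Summary

When many exposures are subject to detection limits (DLs), almost no subject has all of them detected. Zhang et al. (2025) combined a semiparametric generalized linear model with an auxiliary model for one such exposure, and suggested handling several by giving each its own auxiliary model. In this paper, we compare what is gained by modeling the margins of the exposures with what is gained by restricting their dependence.

We first leave the dependence unrestricted. For $p\ge2$ exposures with nonzero effects and an analytic, non-polynomial inverse link, under boundedness and positivity conditions, the efficiency bound is that of complete-case analysis even if all $(p-1)$-dimensional margins are known. For every link, known univariate margins leave the worst-case sample size exponential in $p$.

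We then leave the margins arbitrary below the DLs, and assume that the normal scores of the exposures contain an independent normal component. The rest of the dependence is unknown and may be strong. For bounded exposures with nondegenerate detected values, coefficients in an $\ell_1$ ball and the identity link, a convex program estimates the coefficients with error at most $C(n^{-1}\log p)^c$. It uses only pairs of detected values. If the normal scores also have a log-concave density, as under a Gaussian copula, uniformly consistent estimation is possible for every link when $n/\log p\to\infty$. This growth condition is necessary even without DLs.

## 1 Introduction

Biomarker panels measure many exposures at once, and a sizeable share of the values of each may fall below its DL. Restricting a regression to subjects with every exposure detected is valid, but such subjects quickly disappear. With 50 independent exposures and 30% nondetects in each, a subject is a complete case with probability less than $2\times10^{-8}$. The other subjects generally carry no semiparametric information unless the distribution of the exposures is restricted [16].

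Available methods therefore add a model for the exposures. May et al. [13] used a sequence of parametric conditional distributions. Kong and Nan [9] used a semiparametric accelerated failure time model for one exposure, and Chen et al. [4] extended this to several. These methods have a parametric outcome model and treat the number of exposures as fixed. Zhang et al. [19] reduced the outcome model to a conditional mean. Since only a mean must then be integrated over the missing values, they suggested that one auxiliary model per exposure could handle the general case.

Related high-dimensional results address other targets or other forms of missingness. Bhattacharyya et al. [1] learn a multivariate normal distribution from coordinatewise censored data, assuming normality of the censored values as well. Yoon et al. [18] allow arbitrary margins under a Gaussian copula and estimate correlations on the latent normal scale. Loh and Wainwright [11] treat regression with covariates missing completely at random. We know of no earlier guarantee for coefficients on the measurement scale that allows many strongly dependent exposures, arbitrary distributions below the DLs and no complete cases.

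In this paper, we provide such a guarantee and show that separate auxiliary models alone cannot. With known margins and unknown dependence, the sample size must be exponential in the number $p$ of exposures. With unknown margins and a regularity condition on the dependence, order $\log p$ subjects suffice for any fixed accuracy. In the linear case, the reason is that the pairwise interactions in the regression of the response on two normal scores are analytic, however irregular the margins are. They can therefore be continued across the DLs.

Section 2 treats models for the margins, and Section 3 treats the dependence. Section 4 discusses limitations. Proofs are in the appendices.

## 2 Auxiliary Models for the Margins

### 2.1 Model Setup

Let $y$ denote a response, $\mathbf x\in[-1,1]^p$ a vector of $p\ge 2$ exposures with known DLs $\delta_j$, and $\mathbf z$ a vector of fully observed surrogates that contains any other covariates $\mathbf u$. We observe $n$ independent copies of $(y,\mathbf o,\mathbf z)$, where $o_j=\max(x_j,\delta_j)$. The primary model, including the surrogacy assumption of [19], is

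$$E(y\mid\mathbf x,\mathbf z)=h_\theta=h(\beta_0+\boldsymbol\beta^\top\mathbf x+\boldsymbol\alpha^\top\mathbf u),\qquad\theta=(\beta_0,\boldsymbol\beta,\boldsymbol\alpha).\tag{1}$$

Throughout, the inverse link $h$ is known and continuously differentiable, with $h'>0$. The conditional distribution of $y$ is otherwise unrestricted.

An auxiliary model for a margin is at its most informative when it specifies that margin exactly. Lower bounds for known margins thus apply to all correctly specified models for them, parametric or semiparametric.

### 2.2 Efficiency

Let $D=\partial h_\theta/\partial\theta$ and $\sigma^2=Var(y\mid\mathbf x,\mathbf z)$. Optimally weighted generalized estimating equations (GEE) on the complete cases have asymptotic variance $\mathcal I_{cc}^{-1}$ [3], where

$$\mathcal I_{cc}=E\{1(x_j>\delta_j\text{ for all }j)\,DD^\top/\sigma^2\}.$$

**Theorem 1.** *Fix $p\ge2$ and $\delta_j\in(-1,1)$. Let $h$ be real analytic and not a polynomial. Suppose that at the true distribution:*

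1. *every $\beta_j$, $1\le j\le p$, is nonzero, and $\mathcal I_{cc}$ is nonsingular;*
2. *$y$ and $\mathbf u$ are bounded, and the density of $\mathbf x$ given $\mathbf z$ is uniformly bounded away from $0$ and $\infty$ on $[-1,1]^p$;*
3. *$P(y\in\cdot\mid\mathbf x,\mathbf z)\ge cQ$ for some $c>0$ and some nondegenerate distribution $Q$.*

*Then the semiparametric variance bound for $\theta$ is $\mathcal I_{cc}^{-1}$, even when the joint distribution of every $p-1$ exposures given $\mathbf z$ is known.*

See Appendix A for a proof. For the logit, probit and log links, separate auxiliary models thus give no efficiency gain once two exposures have effects. Any gain must come from an assumption on the joint distribution, such as independence of the exposures given $\mathbf z$.

### 2.3 Sample Size

The next result is non-asymptotic, covers all estimators and includes the identity link. From now on we omit $\mathbf z$.

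**Theorem 2.** *Fix $r\ge1$, and suppose that $h$ does not agree near $0$ with a polynomial of degree less than $r$. There is $c>0$ such that, for all large $p$, there are two distributions satisfying (1) with $\delta_j=0$ and the following properties.*

1. *They have the same $r$-dimensional margins of $\mathbf x$, and each $x_j$ is uniform on $[-1,1]$.*
2. *Under both, $h(-2)\le y\le h(2)$, $|\beta_0|+\|\boldsymbol\beta\|_1\le2$, and $Var\{\sum_jg_j(x_j)\}\ge\frac14\sum_jVar\{g_j(x_j)\}$ for all bounded $g_j$.*
3. *If $n\le e^{cp}$, every estimator has $E|\widehat\beta_1-\beta_1|\ge c$ under one of them.*

See Appendix B for a proof. The hypothesis holds for every link when $r=1$, and for every $r$ with the logit, probit and log links. Property 2 shows that the difficulty is not due to collinearity.

## 3 An Auxiliary Model for the Dependence

### 3.1 Model Setup

Let $B>0$, $\kappa\in(0,1)$ and $\tau\in\mathbb R$ be known. Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function. Constants $c,C>0$ depend only on $(B,\kappa,\tau,h)$ unless stated otherwise.

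*Condition* 1. $E(y\mid\mathbf x)=h(\beta_0+\boldsymbol\beta^\top\mathbf x)$, with $|\beta_0|+\|\boldsymbol\beta\|_1\le B$ and $E\{Var(y\mid\mathbf x)\}\le B^2$.

*Condition* 2. $x_j=T_j(W_j)$, where $W_j\sim N(0,1)$ and $T_j:\mathbb R\to[-1,1]$ is unknown and nondecreasing. On $(\tau,\infty)$, $T_j$ is strictly increasing and exceeds $\delta_j$. Also $T_j(\tau+2)-T_j(\tau+1)\ge\kappa$.

*Condition* 3. $\mathbf W=\mathbf V+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim N(\mathbf 0,\kappa\mathbf I_p)$ is independent of $\mathbf V$.

Every random variable is a monotone function of a normal score. Condition 2 therefore says only that a fixed upper fraction of each exposure is detected, continuously distributed and spread out. Below the DL, the distribution is arbitrary within $[-1,1]$. It may, for example, have an atom of unexposed subjects.

Under Condition 3, each $V_j$ is $N(0,1-\kappa)$, but the joint distribution of $\mathbf V$ is arbitrary and unknown. The condition covers every Gaussian copula whose correlation matrix has smallest eigenvalue at least $\kappa$, including those with strong common factors. It also covers all mixtures of these. As $\kappa\downarrow0$, the class becomes weakly dense among all copulas. Continuous covariates that satisfy the conditions may be listed among the $x_j$.

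Conditions 2 and 3 concern only the distribution of $\mathbf x$, so we may take $y$ independent of $\mathbf W$ given $\mathbf x$. To recover slopes from functions of the scores, define the contrast

$$\chi(g)=E\{g(W_1)\mid\tau+2<W_1\le\tau+3\}-E\{g(W_1)\mid\tau<W_1\le\tau+1\}.$$

It vanishes on constants, and $\chi(T_j)\ge\kappa$.

For $A\subset\{1,\dots,p\}$, let $f_A$ be the density of $\mathbf W_A$ and let $q_A(w)=f_A(w)E(y\mid\mathbf W_A=w)$. For integers $R\ge3+2|\tau|$ and $N\ge1$, put

$$J=(\tau,\tau+R],\qquad I=(\tau-R,\tau+R],$$

and divide both intervals into cells of length $1/N$. All scores in $J$ are detected.

Let $\widehat W_{ij}=\Phi^{-1}\{\mathrm{rank}(o_{ij})/(n+1)\}$, ranking within exposure $j$ and breaking ties arbitrarily. On $J^A$, define the histogram

$$\widehat q_A(w)=\frac{N^{|A|}}n\sum_{i=1}^n y_i^{(N)}\,1(\widehat{\mathbf W}_{iA}\text{ is in the cell containing }w),\tag{2}$$

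where $y^{(N)}$ is $y$ clipped to $[-N,N]$. Replacing $y_i$ by $1$ gives $\widehat f_A$. Replacing it by $o_{ij}$, with $A=\{j\}$, gives an estimator $\widehat t_j$ of $T_j\varphi$. Put $\widehat\chi_j=\max\{\chi(\widehat t_j/\varphi),\kappa\}$.

### 3.2 Estimation under the Identity Link

Write $E(y\mid\mathbf W)=\mu+\sum_jg_j^0(W_j)$, where $g_j^0=\beta_j(T_j-Ex_j)$. For functions of one score, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms under $\varphi$. For $g=(g_1,\dots,g_p)$, let

$$K_{jk}a(s)=E\{a(W_k)\mid W_j=s\},\qquad m_j[g]=g_j+\sum_{k\ne j}K_{jk}g_k.$$

Then $m_j=m_j[g^0]$ equals $E(y\mid W_j)-\mu$. These are the smooth backfitting equations [12]. We cannot solve them directly, because $m_j$ is neither observed nor smooth below the DL.

Consider instead the pairwise interaction

$$\Lambda_{jk}(s,t)=q_{jk}(s,t)-f_{jk}(s,t)\{\mu+m_j(s)+m_k(t)\}.\tag{3}$$

The terms $g_j^0(s)$ and $g_k^0(t)$ cancel in (3), and Condition 3 makes the remainder an entire function. Thus $\Lambda_{jk}$, like $f_{jk}$, is determined by its values on $J^2$. Integrating (3) in $t$ gives

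$$K_{jk}m_k(s)=-\frac1{\varphi(s)}\int\Lambda_{jk}(s,t)\,dt.\tag{4}$$

We can therefore estimate $K_{jk}m_k$ without estimating $m_k$ below the DL. This leads to the following estimator.

*Step 1.* Let $\widehat\mu$ be $\widehat q_\emptyset$ clipped to $[-B,B]$. On $J$, let $\widehat m_j$ be $\widehat q_j/\varphi-\widehat\mu$ clipped to $[-2B,2B]$. Substitute these and the histograms into (3) to obtain $\widehat\Lambda_{jk}$ on $J^2$.

*Step 2.* Fit polynomials of degree $d$ in each variable to $\widehat f_{jk}$ and $\widehat\Lambda_{jk}$ by least squares on $J^2$. Denote the fits by $\widetilde f_{jk}$ and $\widetilde\Lambda_{jk}$, and set

$$\widetilde K_{jk}a(s)=\frac{1_I(s)}{\varphi(s)}\int_I\widetilde f_{jk}(s,t)a(t)\,dt,\qquad\widetilde v_{jk}(s)=-\frac{1_I(s)}{\varphi(s)}\int_I\widetilde\Lambda_{jk}(s,t)\,dt.$$

Define $\widetilde m_j[g]$ as $m_j[g]$ with $\widetilde K$ in place of $K$.

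*Step 3.* Let $\mathcal G$ consist of the $g$ with $\sum_j\|g_j\|_\infty\le4B$ whose components are constant on the cells of $I$, zero outside $I$ and of mean zero under $\varphi$. Let $\widehat g$ minimize over $\mathcal G$

$$\widehat\rho(g)=\max_k\|(\widetilde m_k[g]-\widehat m_k)1_J\|_1+\max_{j\ne k}\|\widetilde K_{jk}\widetilde m_k[g]-\widetilde v_{jk}\|_1.\tag{5}$$

Set $\widehat\beta_j=\chi(\widehat g_j)/\widehat\chi_j$.

Problem (5) is a convex program in $2RNp$ variables, similar in form to the Dantzig selector [2]. It requires no high-dimensional integration.

**Theorem 3.** *Let $h$ be the identity and let $\nu=n/\log p$. There are constants $c,c_1,C,C_1$ with the following property. If $\nu\ge C$, $N=\lceil\nu^{1/8}\rceil$, $R=\lfloor c_1\sqrt{\log\nu}\rfloor$ and $d=\lceil C_1R^2\rceil$, then under Conditions 1–3,*

$$E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le C\left(\frac{\log p}n\right)^{c}.$$

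See Appendix C for a proof. The required sample size is logarithmic in the number of exposures and polynomial in the inverse accuracy.

### 3.3 Estimation under a General Link

For a general link, the cancellation in (3) fails. A different argument still gives the logarithmic dependence on $p$.

**Theorem 4.** *Assume Conditions 1–3 and that $\mathbf W$ has a log-concave density. For every $\varepsilon>0$ there are a constant $C_\varepsilon$, independent of $p$, and an estimator such that, uniformly over these distributions,*

$$E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le\varepsilon\qquad\text{whenever }n\ge C_\varepsilon\log p.$$

*As $p\to\infty$, a uniformly consistent estimator exists if and only if $n/\log p\to\infty$.*

See Appendix D for a proof. The theorem covers logistic regression under any unknown Gaussian copula with smallest eigenvalue at least $\kappa$.

The two distributions of Theorem 2 satisfy Conditions 1 and 2 with $\tau=0$, $\kappa=1/4$ and a fixed $B$. Restricting the dependence as in Theorem 3 or 4 therefore reduces the required sample size from exponential in $p$ to logarithmic.

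## 4 Discussion

We compared two ways of extending regression with a DL to many exposures. Exact knowledge of the univariate margins does not remove the exponential cost of complete-case analysis. Under Conditions 1–3, with log-concavity for nonlinear links, consistent estimation is possible under the same growth condition on $p$ as with fully observed data. No model is needed for the distribution of any exposure below its DL.

The results have limitations. Condition 3 is itself an extrapolation assumption, and it cannot be checked below the DLs. Theorem 2 shows that it cannot simply be dropped. The exponent in Theorem 3 is small and has not been optimized, and we do not know the minimax exponent. In Theorem 4, the proof gives a constant $C_\varepsilon$ that grows like a tower of exponentials, and it gives no efficient algorithm. We report no simulations and provide no confidence intervals. A polynomial rate for logistic regression remains open.

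## Appendix A. Proof of Theorem 1

The complete-case GEE shows that the bound is at most $\mathcal I_{cc}^{-1}$. For the converse, we construct a submodel through the true value $\theta_0$ that preserves the known margins and has information $\mathcal I_{cc}$. We fix the distribution of $\mathbf z$ and argue conditionally on it. All bounds are uniform in $\mathbf z$. Let $f$ be the density of $\mathbf x$.

For nonempty $S$, let $C_S$ be the set of $\mathbf x$ whose nondetects are exactly $S$. For a function $F$, let $[F]_S$ be its integral over $\mathbf x_S\in\prod_{j\in S}[-1,\delta_j]$. This is a function of the detected coordinates. For $\theta$ near $\theta_0$, we construct $\Gamma(\mathbf x)$ with $\|\Gamma\|_\infty=O(|\theta-\theta_0|)$ that vanishes on complete cases and satisfies

$$\int_{-1}^1\Gamma\,dx_j=0,\qquad[\Gamma]_S=0,\qquad[(f+\Gamma)h_\theta]_S=[fh_{\theta_0}]_S\tag{6}$$

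for all $j$ and all nonempty $S$.

On $C_S$, let $H_S$ be obtained from $h_\theta$ by centering successively in each $x_j$, $j\in S$, under the uniform distribution on $[-1,\delta_j]$. This operation is an orthogonal projection, so $[H_Sh_\theta]_S=[H_S^2]_S$.

The mixed derivative of $H_S$ in $\mathbf x_S$ is $h^{(|S|)}\prod_{j\in S}\beta_j$. It does not vanish identically, because $h$ is analytic and not a polynomial. By continuity and compactness, $[H_S^2]_S$ is bounded away from zero for $\theta$ near $\theta_0$. Hence $k_S=1_{C_S}H_S/[H_S^2]_S$ is bounded, integrates to zero in each $x_j$ with $j\in S$, and satisfies $[k_Sh_\theta]_S=1$.

Let $M_jF=(1+\delta_j)^{-1}1(x_j\le\delta_j)\int_{-1}^1F\,dx_j$. In order of increasing $|S|$, define

$$c_S=\Big[f(h_{\theta_0}-h_\theta)-h_\theta\sum_{\emptyset\ne S'\subsetneq S}\Gamma_{S'}\Big]_S,\qquad\Gamma_S=\Big\{\prod_{j\notin S}(1-M_j)\Big\}(c_Sk_S).$$

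The function $\Gamma_S$ integrates to zero in every coordinate. It equals $c_Sk_S$ on $C_S$, and it is supported on the $C_{S'}$ with $S'\supseteq S$. For $j\in S$, its integral over $x_j\in[-1,\delta_j]$ is already zero, so $[\Gamma_S]_{S'}=0$ for all nonempty $S'$. Therefore $\Gamma=\sum_S\Gamma_S$ satisfies (6). The bound on $\|\Gamma\|_\infty$ follows by induction.

Since $Q$ is nondegenerate with bounded support, there are signed measures $Q_0$ and $Q_1$ with bounded $Q$-densities whose mass and first moment are $(1,0)$ and $(0,1)$, respectively. For incomplete $\mathbf x$, replace $fP(dy\mid\mathbf x)$ by

$$fP(dy\mid\mathbf x)+\Gamma\,Q_0(dy)+\{(f+\Gamma)h_\theta-fh_{\theta_0}\}\,Q_1(dy).$$

For complete $\mathbf x$, multiply it by $1+(h_\theta-h_{\theta_0})(y-h_{\theta_0})/\sigma^2$. Here $\sigma^2\ge c\,Var_Q(y)>0$, so both measures are nonnegative for $\theta$ near $\theta_0$.

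The new density of $\mathbf x$ is $f+\Gamma$, and the new regression function is $h_\theta$. By (6), the $(p-1)$-dimensional margins are unchanged, and so is the distribution of the observed data on incomplete cases. The observed-data score is therefore $D(y-h_{\theta_0})/\sigma^2$ on complete cases and zero elsewhere. Its variance is $\mathcal I_{cc}$. ∎

## Appendix B. Proof of Theorem 2

We use a moment-matching construction in the spirit of [10]. Let $m=p-1$, $\bar x=m^{-1}\sum_{j\ge2}x_j$ and $b(x)=\frac12\,\mathrm{sign}(x+\frac12)\,1(x\le0)$.

Under $P_0$, draw a latent $\xi$ uniformly from $[-1,1]$. Given $\xi$, the exposures are independent, $x_1$ is uniform, and $x_j$ has density $\{1+\xi b(x)\}/2$ for $j\ge2$. Each $x_j$ is marginally uniform. The vector $\mathbf o$ has independent coordinates and is independent of $\xi$.

Let $\bar o$ and $\pi$ be the mean of the $o_j$ and the fraction of nondetects over $j\ge2$. By Hoeffding's inequality, the event $G=\{|\bar o-\frac14|\le\eta,\ |\pi-\frac12|\le\eta\}$ fails with probability at most $4e^{-2\eta^2m}$. Given $(\mathbf o,\xi)$, the variable $\bar x$ has variance at most $1/m$ and mean $\bar o+\pi(\xi/8-1/2)$. On $G$, this mean is within $2\eta$ of $\xi/16$.

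By the hypothesis on $h$, there is a function $\psi$ with $|\psi|\le1$, orthogonal on $[-1,1]$ to polynomials of degree less than $r$, such that $c_0=E_0\{\psi(\xi)h(\xi/16)\}>0$. For $|a|\le\varepsilon$, put $h_0=h(\bar x)$, $h_1=h(a+\varepsilon x_1+\bar x)$ and

$$t(\mathbf o)=\frac{E_0(h_0-h_1\mid\mathbf o)}{E_0\{\psi(\xi)h_1\mid\mathbf o\}}\ \text{ on }G,\qquad t(\mathbf o)=0\ \text{ off }G.$$

The denominator is within $C(\eta+\varepsilon+m^{-1/2})$ of $c_0$, and the numerator is $O(\varepsilon)$. Fix $\eta$ and $\varepsilon\le1/2$ so small that, for large $p$, the denominator is at least $c_0/2$ and $|t|\le1/2$.

Define $dP_1=\{1+t(\mathbf o)\psi(\xi)\}\,dP_0$. Then $\mathbf o$ has the same distribution under $P_0$ and $P_1$, and $E_1(h_1\mid\mathbf o)=E_0(h_0\mid\mathbf o)$ on $G$.

We next match the margins. Let $F$ be a bounded function of $\mathbf x_A$, where $|A|=r$. Then $E_0(F\mid\mathbf o,\xi)$ is a polynomial in $\xi$. Its degree is less than $r$ unless $1\notin A$ and all of $A$ is undetected. In that case its degree is at most $r$, and the coefficient of $\xi^r$ does not depend on $\mathbf o$. By symmetry, $E_1F-E_0F$ is a multiple of

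$$E_0\{t(\mathbf o)\,1(x_2\le0,\dots,x_{r+1}\le0)\}.$$

This quantity is continuous in $a$, nonnegative at $a=-\varepsilon$ and nonpositive at $a=\varepsilon$. Choose $a$ to make it zero. Property 1 follows.

Under $P_i$, let $y$ take the two values $h(\pm2)$ with conditional mean $h_i$. The variance inequality in Property 2 follows from $P_1\ge P_0/2$, independence given $\xi$ under $P_0$, and $1+\xi b\ge1/2$.

A two-valued response has a distribution determined by its mean. The observed-data distributions therefore agree on $G$. For $n$ subjects, their total variation distance is at most $4ne^{-2\eta^2m}$, while the two values of $\beta_1$ differ by $\varepsilon$. Le Cam's two-point bound [17] gives Property 3. ∎

## Appendix C. Proof of Theorem 3

### C.1 Preliminary Lemmas

Norms written $L^1(\cdot)$ use Lebesgue measure. Since $R\ge2|\tau|$,

$$P(W_j\notin I)\le2e^{-R^2/8},\qquad\varphi\ge ce^{-9R^2/8}\ \text{ on }I.\tag{7}$$

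**Lemma 1.** *Let $\mathbf W$ have standard normal margins and satisfy Condition 3.*

*(a) If $U$ is an integrable function of $\mathbf W_{A^c}$, then $f_A(w)E(U\mid\mathbf W_A=w)$ extends to an entire function of modulus at most $E|U|\,(2\pi\kappa)^{-|A|/2}e^{|w|^2/(2\kappa)}$.*

*(b) For bounded $g_j$, $Var\{\sum_jg_j(W_j)\}\ge\kappa\sum_jVar\{g_j(W_j)\}$.*

**Proof.** The function in (a) is $E\{U\prod_{j\in A}\varphi_\kappa(w_j-V_j)\}$, where $\varphi_\kappa$ is the $N(0,\kappa)$ density. Both claims follow from this formula.

For (b), conditioning on $\mathbf V$ bounds the left side below by $\sum_jE[Var\{g_j(W_j)\mid V_j\}]$. The pair $(W_j,V_j)$ is normal with squared correlation $1-\kappa$. Gebelein's inequality [7] gives $Var[E\{g_j(W_j)\mid V_j\}]\le(1-\kappa)Var\{g_j(W_j)\}$. ∎

For Gaussian copulas, part (b) is known [8]. The next lemma is a form of stable polynomial extrapolation [6], an idea applied to truncated densities in [5].

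**Lemma 2.** *For each $r$ and $H$ there are $C_1,C_2$, depending on $(r,H)$, with the following property. Let $\Pi$ be the least squares projection on $J^r$ onto polynomials of degree at most $d=\lceil C_1R^2\rceil$ in each variable. If $F$ is entire on $\mathbb C^r$ with $|F(w)|\le He^{H|w|^2}$, then for every integrable $\widehat F$,*

$$\sup_{I^r}|\Pi\widehat F-F|\le e^{-3R^2}+e^{C_2R^2}\|\widehat F-F\|_{L^1(J^r)}.$$

**Proof.** The affine map taking $J$ to $(-1,1]$ takes $I$ to $(-3,1]$. The Legendre polynomial of degree $l$ is bounded by $1$ on the first interval and by $6^l$ on the second. Since $\sum_{l\le d}(2l+1)6^l\le24^d$, every integrable $G$ satisfies

$$\sup_{I^r}|\Pi G|\le(24^d/R)^r\|G\|_{L^1(J^r)}.$$

Let $M=e\cdot24^r$. On the polydisc of radius $MR$ about $(\tau,\dots,\tau)$, we have $|F|\le e^{C_0R^2}$ for some $C_0=C_0(r,H)$. By Cauchy's estimate, the Taylor polynomial of total degree $d$ approximates $F$ on $I^r$ within $e^{C_0R^2}M^{-d}$. Since $\Pi$ fixes this polynomial, $\sup_{I^r}|\Pi F-F|\le2e^{C_0R^2-d}$. Take $C_1=C_0+4$ and apply the last display to $G=\widehat F-F$. ∎

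**Lemma 3.** *Under Conditions 1–3, for any link and any fixed $r\ge1$,*

$$E\max_{|A|\le r}\|\widehat q_A-q_A\|_{L^1(J^A)}\le C_r\left\{\frac1N+N(RN)^r\sqrt{\frac{\log(pRN)}n}\right\}.$$

*The same bound holds for $\widehat f_A-f_A$ and for $E\max_j|\widehat\chi_j-\chi(T_j)|$.*

**Proof.** Clipping $y$ changes $q_A$ by at most $Ey^2/N$ in $L^1$.

Let $f$ be the density of $\mathbf W$, so that $q_A$ is a marginal of $f\,E(y\mid\mathbf W)$. Condition 3 gives $\|\partial_jf\|_{L^1}\le\kappa^{-1/2}$. Since $T_j$ is monotone and bounded, $E|T_j(W_j+a)-T_j(W_j)|\le|a|$. A shift by $a$ in one coordinate therefore changes $q_A$ by at most $C|a|$ in $L^1$. Hence averaging over cells costs at most $C_r/N$.

For a cell boundary $t\ge\tau$, both $\{i:W_{ij}>t\}$ and $\{i:\widehat W_{ij}>t\}$ consist of the top-ranked subjects. These sets are nested, so their symmetric difference has size at most

$$1+\big|\#\{i:W_{ij}>t\}-n\{1-\Phi(t)\}\big|.$$

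Apply Hoeffding's inequality to these counts and to the cell sums formed with the true scores. The expected largest error in the mass of a cell is then at most $C_rN\{\log(pRN)/n\}^{1/2}$. Each $J^A$ has at most $(RN)^r$ cells, which proves the bound.

The same argument applies with $1$ or $o_j$ in place of $y$. Finally, $|\chi(g)|\le C\|g1_J\|_1$ and $\chi(T_j)\ge\kappa$. ∎

### C.2 Stability

The next lemma shows that the quantities matched in (5) control the slopes, with no dependence on $p$.

**Lemma 4.** *Let $e=(e_1,\dots,e_p)$ have mean-zero components with $\sum_k\|e_k\|_\infty\le6B$, and put $u_k=m_k[e]$. Suppose that $\|u_k1_J\|_1\le\zeta$ and $\|K_{jk}u_k\|_1\le\zeta$ for all $j\ne k$, where $0<\zeta\le1$. Then $\sum_k\chi(e_k)^2\le C\zeta^{1/3}$.*

**Proof.** Regard $e_k$ and $u_k$ as functions of $W_k$, and put $Z=\sum_ke_k$. Then $u_k=E(Z\mid W_k)$ and $|u_k|\le6B$. For $j\ne k$,

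$$|E(u_ke_j)|\le\zeta\|e_j\|_\infty,\qquad|E(u_ku_j)|\le6B\zeta.$$

Consequently,

$$\|u_k\|_2^2=E(u_kZ)=E(u_ke_k)+O(\zeta),\qquad\text{so}\qquad\|u_k\|_2\le\|e_k\|_2+C\zeta^{1/2}.\tag{8}$$

Let $S=\{k:\|e_k\|_\infty>\zeta^{1/3}\}$, so that $|S|\le6B\zeta^{-1/3}$. Put $U=\sum_{k\in S}u_k$ and $\Xi=\sum_{k\in S}\|u_k\|_2^2$. For $k\notin S$, (8) gives $|E(u_ke_k)|\le C\zeta^{1/3}\|e_k\|_\infty$. It follows that

$$EZ^2=\sum_kE(u_ke_k)\le\Xi+C\zeta^{1/3},\qquad E(ZU)=\Xi,\qquad EU^2\le\Xi+6B|S|^2\zeta.$$

Thus $E(Z-U)^2\le C\zeta^{1/3}$. By Lemma 1(b),

$$\sum_k\|e_k-1(k\in S)u_k\|_2^2\le C\zeta^{1/3}.$$

The claim follows because $|\chi(g)|\le C\|g\|_2$ and $\sum_{k\in S}\chi(u_k)^2\le C|S|\zeta^2$. ∎

### C.3 Rate of Convergence

Let $a_j=\sum_{l\ne j}K_{jl}g_l^0$, so that $m_j=g_j^0+a_j$. Then (3) becomes

$$\Lambda_{jk}(s,t)=f_{jk}(s,t)\Big[E\Big\{\sum_{l\ne j,k}g_l^0(W_l)\ \Big|\ W_j=s,W_k=t\Big\}-a_j(s)-a_k(t)\Big].$$

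Since $\sum_l\|g_l^0\|_\infty\le2B$, we have $|\Lambda_{jk}|\le6Bf_{jk}$ on $\mathbb R^2$. Lemma 1(a) applies to $f_{jk}$, to the first term of $\Lambda_{jk}$ and to $\varphi a_j$. Hence $f_{jk}$ and $\Lambda_{jk}$ satisfy the hypothesis of Lemma 2, with $H$ independent of $p$. Take $C_1$ and $C_2$ from that lemma, and choose $c_1$ so that $(C_2+3)c_1^2\le1/9$.

With the stated $N$ and $R$, the bound of Lemma 3 for $r=2$ is at most $C\nu^{-1/9}$. Because $\widehat\mu$ and $\widehat m_j$ are clipped, the same order holds for

$$E\max_k\|(\widehat m_k-m_k)1_J\|_1\qquad\text{and}\qquad E\max_{j\ne k}\|\widehat\Lambda_{jk}-\Lambda_{jk}\|_{L^1(J^2)}.$$

Define

$$\Delta=\max_{j\ne k}\sup_{(s,t)\in I^2}\frac{|\widetilde f_{jk}-f_{jk}|+|\widetilde\Lambda_{jk}-\Lambda_{jk}|}{\varphi(s)\varphi(t)}+\max_k\|(\widehat m_k-m_k)1_J\|_1+\frac1N+e^{-R^2/8}.$$

By Lemma 2 and (7), the first term has expectation at most $Ce^{-3R^2/4}$. Hence $E\Delta\le C\nu^{-c}$.

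Suppose that $\Delta\le1$. For $g\in\mathcal G$, we have $|m_k[g]|\le4B$ everywhere and $|\widetilde m_k[g]-m_k[g]|\le4B\Delta$ on $I$. Using (4), and (7) for the parts outside $I^2$, we obtain

$$\|\widetilde K_{jk}\widetilde m_k[g]-K_{jk}m_k[g]\|_1+\|\widetilde v_{jk}-K_{jk}m_k\|_1\le C\Delta.$$

Thus $\widehat\rho$ is uniformly within $C\Delta$ on $\mathcal G$ of

$$\rho(g)=\max_k\|m_k[g-g^0]1_J\|_1+\max_{j\ne k}\|K_{jk}m_k[g-g^0]\|_1.$$

Form $g_j^*$ by averaging $g_j^0$ under $\varphi$ over each cell of $I$, centering the result on $I$, and setting it to zero outside $I$. Then $g^*\in\mathcal G$. Monotonicity of $T_j$ and (7) give $\sum_j\|g_j^*-g_j^0\|_1\le C\Delta$. Conditional expectations contract $\|\cdot\|_1$, so $\rho(g^*)\le C\Delta$. Hence $\rho(\widehat g)\le C\Delta$.

Apply Lemma 4 to $e=\widehat g-g^0$. Since $\chi(g_j^0)=\beta_j\chi(T_j)$, we obtain for small $\Delta$

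$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le C\Delta^{1/6}+C\max_j|\widehat\chi_j-\chi(T_j)|.$$

This also holds when $\Delta$ is not small, because $\|\widehat{\boldsymbol\beta}\|_1\le8B/\kappa$. Taking expectations completes the proof. ∎

## Appendix D. Proof of Theorem 4

Let $\mathcal L$ be the class of functions $L(\mathbf w)=g_0+\sum_jg_j(w_j)$ with $|g_0|+\sum_j\|g_j\|_\infty\le B$. It contains the true linear predictor, for which $g_j=\beta_jT_j$. In this appendix, a star marks a second model.

### D.1 Stability

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there are $s$, $R$ and $\eta>0$, independent of $p$, with the following property. Let $\mathbf W$ be as in Theorem 4, let $L,L^*\in\mathcal L$, and put $F=h(L)-h(L^*)$. If*

$$\|f_AE(F\mid\mathbf W_A)\|_{L^1(J^A)}\le\eta\qquad\text{for all }|A|\le s,\tag{9}$$

*then $\max_j|\chi(g_j-g_j^*)|\le C\sqrt\varepsilon$.*

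**Proof.** We condition on the few large components being detected, and treat the very small components by analytic continuation. A gap between these two scales makes the remaining components negligible.

Put $e_k=g_k-g_k^*$, $Z=L-L^*$ and $b_k=\|g_k\|_\infty+\|g_k^*\|_\infty$, so that $\sum_kb_k\le2B$. Below we choose thresholds $1=t_1>t_2>\cdots>0$, with $t_{i+1}$ depending only on $t_i$, $\varepsilon$ and the constants.

Fix $j$. For some $i\le1+2B/\varepsilon$, the $b_k$ in $(t_{i+1},t_i]$ sum to at most $\varepsilon$. Let $S=\{j\}\cup\{k\ge1:b_k>t_i\}$, so that $|S|\le s_i=1+2B/t_i$. Define

$$\omega=\frac{1\{\mathbf W_S\in(\tau,\tau+3]^S\}}{3^{|S|}f_S(\mathbf W_S)}.$$

Then $E\omega=1$. Jensen's inequality applied to $f_S(w)=E\prod_{k\in S}\varphi_\kappa(w_k-V_k)$ gives $\omega\le e^{Cs_i}$. Since $h'\ge c$ on $[-B,B]$,

$$cE(\omega Z^2)\le E(\omega FZ)=\sum_{k=0}^pE(\omega Fe_k).\tag{10}$$

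By (9), the terms with $k\in S\cup\{0\}$ total at most $Ce^{Cs_i}\eta$. The terms with $k\notin S$ and $b_k>t_{i+1}$ total at most $C\varepsilon$.

For each remaining $k$, let $F_k$ be $F$ with $g_k$ and $g_k^*$ deleted. Then $|F-F_k|\le Ct_{i+1}$. Put

$$\Psi(w)=\varphi(w)E(\omega F_k\mid W_k=w).$$

The variable $\omega F_k$ does not involve $W_k$, and $E|\omega F_k|\le C$. By Lemma 1(a), $\Psi$ satisfies the hypothesis of Lemma 2 with $H$ independent of $i$. By (9) with $A=S\cup\{k\}$,

$$\|\Psi\|_{L^1(J)}\le Ct_{i+1}+e^{Cs_i}\eta.$$

Apply Lemma 2 with $\widehat F=0$ and an integer $R_i\le R$ in place of $R$, and use (7) for the tails. This gives

$$\|\Psi\|_{L^1(\mathbb R)}\le Ce^{Cs_i-R_i^2/8}+2R_ie^{-3R_i^2}+2R_ie^{C_2R_i^2}(Ct_{i+1}+e^{Cs_i}\eta).$$

Given $t_i$, choose $R_i$ so that the first two terms sum to at most $\varepsilon$. Then choose $t_{i+1}<t_i$ so that $2R_ie^{C_2R_i^2}t_{i+1}\le\varepsilon$. Only finitely many $i$ can occur. We may therefore take $s\ge1+\max_is_i$ and $R=\max_iR_i$, and then take $\eta$ small enough that all terms involving it are at most $\varepsilon$.

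It follows that $|E(\omega Fe_k)|\le C\varepsilon b_k$ for the remaining $k$. By (10), $E(\omega Z^2)\le C\varepsilon$.

We now isolate component $j$. As $w_j$ varies, the distribution of $\mathbf V$ given $\mathbf W_S=w$ forms a natural exponential family. Its Fisher information is

$$\kappa^{-2}Var(V_j\mid\mathbf W_S=w)=\partial_j^2\log f_S(w)+\kappa^{-1}\le\kappa^{-1},$$

because marginals of log-concave densities are log-concave [15].

Let $w,\widetilde w\in(\tau,\tau+3]^S$ differ only in coordinate $j$. The two conditional distributions of $\mathbf W_{S^c}$ then have Kullback–Leibler divergence at most $9/(2\kappa)$. By the Bretagnolle–Huber inequality [17, Lemma 2.6], they share mass at least $\frac12e^{-9/(2\kappa)}$. Hence

$$\{e_j(w_j)-e_j(\widetilde w_j)\}^2\le C\{E(Z^2\mid\mathbf W_S=w)+E(Z^2\mid\mathbf W_S=\widetilde w)\}.$$

Averaging uniformly over $w$ and $\widetilde w_j$ gives $\chi(e_j)^2\le CE(\omega Z^2)\le C\varepsilon$. ∎

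### D.2 Consistency

Call $(P^*,L^*)$ a candidate if $L^*\in\mathcal L$ and $P^*$ is a distribution of $\mathbf W$ with standard normal margins that satisfies Condition 3. Let $f_A^*$ be its marginal densities, and put $q_A^*=f_A^*E^*\{h(L^*)\mid\mathbf W_A\}$. The truth $(P,L)$ is a candidate. Fix $\varepsilon$ and take $s$, $R$ and $\eta$ from Lemma 5.

We first compare $P$ with $P^*$, using Maurey's sampling argument [14]. Draw $M$ components of $L^*$ independently, with probabilities proportional to $\|g_j^*\|_\infty$. Rescale them by the inverse probabilities, average them and add $g_0^*$. The result is bounded by $B$, and at each point it has mean $L^*$ and variance at most $B^2/M$. Some such function of at most $M$ coordinates is therefore within $2B/\sqrt M$ of $L^*$ in $L^1(P+P^*)$. For $|A|\le s$, it follows that

$$\|f_AE\{h(L^*)\mid\mathbf W_A\}-q_A^*\|_{L^1(\mathbb R^A)}\le\frac C{\sqrt M}+C\max_{|A'|\le s+M}\|f_{A'}-f_{A'}^*\|_{L^1(\mathbb R^{A'})}.\tag{11}$$

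Choose $M$ so that the first term is at most $\eta/3$. Next apply Lemma 1(a), Lemma 2 and (7) to $f_{A'}-f_{A'}^*$. After enlarging $R$, there is $\eta'\in(0,\eta/3]$ such that the second term is at most $\eta/3$ whenever

$$\max_{|A'|\le s+M}\|f_{A'}-f_{A'}^*\|_{L^1(J^{A'})}\le\eta'.$$

Enlarging $R$ only strengthens (9), so Lemma 5 still applies.

To define the estimator, fix a countable family of candidates that is dense in these $L^1$ distances. Select the first one whose $f_A^*$ and $q_A^*$ are within $\eta'/2$ of the histograms in $L^1(J^A)$, for all $|A|\le s+M$. Set $\widehat\beta_j=\chi(g_j^*)/\widehat\chi_j$. If there is no such candidate, set $\widehat{\boldsymbol\beta}=\mathbf 0$.

By Lemma 3, we can choose $N$ and then $C_\varepsilon$ so that, when $n\ge C_\varepsilon\log p$, the following hold with probability at least $1-\varepsilon$:

- all these histograms are within $\eta'/4$ of their targets;
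- $\max_j|\widehat\chi_j-\chi(T_j)|\le\varepsilon$.

On this event a candidate is selected, and it is within $\eta'$ of the truth. By (11), it satisfies (9). Lemma 5 then gives $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le C\sqrt\varepsilon$. Since always $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_1\le C$, we conclude that $E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le C\varepsilon^{1/4}$.

Renaming $\varepsilon$ proves the first assertion. Letting $\varepsilon$ decrease slowly gives uniform consistency when $n/\log p\to\infty$.

For necessity, take independent and identically distributed exposures, $N(0,B^2)$ errors and $\beta_0=0$. Consider the $p$ vectors $\boldsymbol\beta$ with one entry equal to $b$ and the rest zero. Even with $\mathbf x$ fully observed, the pairwise Kullback–Leibler divergences are at most $Cb^2n$. If $n/\log p$ is bounded along a subsequence, Fano's inequality [17] with a small fixed $b$ bounds the minimax risk away from zero along it. ∎
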